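\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
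\newcommand{\Tr}{\operatorname{Tr}}

\title{Shape and size of equilibrium densities for\\
anisotropic exponential interaction energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizer of the anisotropic exponential interaction energy on the sphere,
which arises in mean-field models of self-attention, is known to have a smooth
positive density when the interaction matrix is positive definite. We show that
this density is an explicit Bessel profile times a factor that is monotone in
every ellipsoidal coordinate. Its critical points are exactly the unit
eigenvectors, and its only local minima are those of the largest eigenvalue. This
proves a conjecture of Kachaiev, Burger, Kabri, Korolev and Roith in every
dimension. We also determine the logarithm of the minimal density up to
dimensional constants, uniformly over all positive definite matrices, and show
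that the Bessel profile is exact at low temperature. The main tool is a maximum
principle for the second-order symmetries of the Ornstein--Uhlenbeck operator in
an ellipsoid.
\end{abstract}

\section{Introduction}

Equilibria of large particle systems are often described by probability measures
that minimize an interaction energy. Once the support and the regularity of such a
measure are known, one wants to know how its mass is distributed. This question
also arises for transformers. In the models of \citet{sander2022} and
\citet{geshkovski2025}, tokens are particles coupled by self-attention, and in the
latter model layer normalization confines them to a sphere. The coupling involves
a learned matrix, so the equilibrium cannot be found from rotational symmetry.

We consider, for \(d\geq2\) and a symmetric positive definite matrix
\(D\in\bbR^{d\times d}\), the energy
\begin{equation}\label{eq:energy}
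\cE_D(\mu):=\frac12\iint_{\Sph\times\Sph}e^{x^\top Dy}\,\mu(\dd x)\mu(\dd y)
\end{equation}
of a Borel probability measure \(\mu\) on the unit sphere. It has a unique
minimizer \(\mu_D\).

If \(D\) is a multiple of the identity, then \(\mu_D\) is uniform; see, e.g.,
\citet{geshkovski2025}. \citet{burger2025} studied the anisotropic problem,
expanded the minimizer for \(D\) near the identity, and conjectured that it always
has full support. \citet{kachaiev2026} proved this by identifying \(\mu_D\) with
the exit law of a killed Brownian motion from an ellipsoid. Their main theorem
states that \(\mu_D\) has a smooth, strictly positive density \(\rho_D\) with
respect to the uniform probability measure. Positivity comes from Hopf's lemma,
which gives neither the size of \(c_D:=\min\rho_D\) nor the points where it is
attained. They conjectured that the minimum is attained at the unit eigenvectors
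of the largest eigenvalue of \(D\). Starting from their representation, we prove a
sharp monotonicity theorem that contains this conjecture, and we estimate \(c_D\)
from both sides.

Several of our tools are classical. The differential operators of
Section~\ref{sec:heat} are the quantum versions of the integrals of motion
attached to confocal quadrics \citep{moser1980,kalnins1994}. Maximum principles
have been used to prove monotonicity of heat kernels on symmetric manifolds and
tori \citep{alonso2018,burchard2025}, and monotonicity of a quotient of a
Dirichlet heat kernel appears in \citet{banuelos2006}. Comparing an exit density
with that of a tangent half-space is the tangent approximation; see
\citet{ferebee1982} and, for Brownian bridges in several dimensions,
\citet{lerche1989}. The step which, to our knowledge, is new is that each integral
of motion has a sign when applied to the survival probability of a bridge, and
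that these signs control the derivatives along the boundary.

\paragraph{Main contributions and structure of the paper.}
The following results hold for all \(d\geq2\) and all \(D\succ0\), with arbitrary
multiplicities of the eigenvalues.
\begin{itemize}
\item The quotient of \(\rho_D(y)\) by the Bessel profile
\(\norm{Dy}^{-d/2}K_{d/2}(\norm{Dy})\) is monotone in every ellipsoidal coordinate
(Theorem~\ref{thm:shape}). This follows from a statement about the heat kernel at
each fixed time (Theorem~\ref{thm:heat}).
\item The density has the same critical points, with the same Morse--Bott indices,
as \(y\mapsto-y^\top Dy\). In particular, the conjecture of \citet{kachaiev2026}
holds (Corollary~\ref{cor:conjecture}).
\item We give pointwise upper and lower bounds for the density
(Theorem~\ref{thm:bounds}). For its minimum we obtain
\[
\frac{\Theta_D}{3d}\leq\log\frac1{c_D}\leq\pi d\,\Theta_D,
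\qquad
\Theta_D:=(\lambda_{\max}-\lambda_{\min})\Bigl(1+\frac1{\lambda_{\min}}\Bigr).
\]
\item For the matrices \(\beta D\) with \(\beta\to\infty\), the Bessel profile
describes the density on the whole sphere with relative error \(O(1/\beta)\). Thus
the monotonicity theorem is asymptotically sharp. We also obtain the exact
asymptotics of the minimal energy (Theorem~\ref{thm:low}).
\end{itemize}
Section~\ref{sec:exit} sets up the coordinates and the heat kernel estimates on
which the proofs rely.

\paragraph{Notation.}
The distinct eigenvalues of \(D\) are
\(\lambda_{\min}=\lambda_1<\dots<\lambda_n=\lambda_{\max}\), and
\(b_k:=\lambda_k^2\). The eigenspace of \(\lambda_k\) is \(E_k\), its dimension is
\(d_k\), and \(z^{(k)}\) is the orthogonal projection of \(z\) onto it. After a
rotation we assume that \(D\) is diagonal, with entries \(\ell_1,\dots,\ell_d\).
We set
\[
\Omega:=\{z\in\bbR^d:\norm{D^{-1}z}<1\},\qquad
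r(y):=\norm{Dy},\qquad
\gamma_D:=\sqrt{1+\Tr D^{-2}}.
\]
On the sphere, \(\dd S\) is the surface measure, \(|\Sph|\) its total mass,
\(\sigma\) its normalization, and \(\nabla_{\Sph}\) the intrinsic gradient. For
the modified Bessel functions \(I_\nu\) and \(K_\nu\) we use the recurrences and
asymptotics in \citet[Chapter~10]{nist2010}, and the fact that \(I_\nu\) decreases
and \(K_\nu\) increases with \(\nu\geq0\). The Bessel profile is
\begin{equation}\label{eq:psi}
\Psi(r):=2(2\pi r)^{-d/2}K_{d/2}(r)
=\int_0^\infty\frac{e^{-t}}{t}\,\frac{e^{-r^2/4t}}{(4\pi t)^{d/2}}\dd t,
\qquad\text{with}\quad
-\frac{\Psi'}{\Psi}=\frac{K_{d/2+1}}{K_{d/2}}.
\end{equation}

\section{Properties of the exit representation}\label{sec:exit}

We first recall the known formula for the minimizer and introduce coordinates
adapted to it. We then decompose the density according to the exit time.

\begin{proposition}[Exit representation
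{\citep[Theorems~6 and~8 and their proofs]{kachaiev2026}}]\label{prop:known}
Let \(G\) be the positive Dirichlet Green function of \(1-\Delta\) in \(\Omega\)
with pole at the origin, and let \(\tau_D\) be the exit time from \(\Omega\) of
the Brownian motion with generator \(\Delta\) started at the origin. The function
\[
w_D(y):=-\det D\;(D^{-1}y)^\top\nabla G(Dy),\qquad y\in\Sph,
\]
is smooth and strictly positive, and
\[
\mu_D=\frac{w_D\dd S}{M_D},\qquad
M_D:=\int_{\Sph}w_D\dd S=\bbE[e^{-\tau_D}]=\frac1{2\cE_D(\mu_D)}.
\]
\end{proposition}

The cited paper works in the unit ball with the function \(-\det D\,G(D\,\cdot)\),
and its \(w_D\) is the same as ours. We have \(\rho_D=|\Sph|\,w_D/M_D\). We define
the \emph{shape factor} \(\kappa_D\) by
\begin{equation}\label{eq:kappa}
w_D(y)=\det D\;\Psi(r(y))\,\kappa_D(y).
\end{equation}

\paragraph{Ellipsoidal coordinates.}
For \(z\in\bbR^d\), Jacobi's coordinates
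\(\theta_0\leq b_1\leq\theta_1\leq\dots\leq\theta_{n-1}\leq b_n\) are the
continuous functions of \(z\) defined by the identity
\begin{equation}\label{eq:jacobi}
1-\sum_{k=1}^n\frac{\|z^{(k)}\|^2}{b_k-s}
=\frac{\prod_{m=0}^{n-1}(\theta_m-s)}{\prod_{k=1}^n(b_k-s)}
\end{equation}
between rational functions of \(s\). We call \(z\) \emph{generic} if all
\(z^{(k)}\) are nonzero, that is, if the interlacing is strict. The residues
in~\eqref{eq:jacobi} and the expansion at \(s=\infty\) give
\begin{equation}\label{eq:inverse}
\|z^{(k)}\|^2=\frac{\prod_m(b_k-\theta_m)}{\prod_{l\neq k}(b_k-b_l)},
\qquad
\norm z^2=\sum_kb_k-\sum_m\theta_m.
\end{equation}
The coordinates map \(\overline\Omega\) onto the box
\(\cQ:=[0,b_1]\times[b_1,b_2]\times\dots\times[b_{n-1},b_n]\), and
\(\partial\Omega=\{\theta_0=0\}\).

A function is \emph{symmetric} if it is invariant under
\(O(E_1)\times\dots\times O(E_n)\). A smooth symmetric function on \(\bbR^d\) is a
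smooth function of the \(\|z^{(k)}\|^2\), jointly with any additional real
parameter \citep{whitney1943,schwarz1975}. By extension and averaging, the same
holds on \(\overline\Omega\). In view of~\eqref{eq:inverse}, a smooth symmetric
function on \(\overline\Omega\) is therefore a smooth function of \(\theta\) on
the \emph{closed} box \(\cQ\).

On the open set where \(\theta_m\notin\{b_1,\dots,b_n\}\), put
\(A_m:=(D^2-\theta_mI)^{-1}\) and \(\omega_m:=\norm{A_mz}^{-2}\). There
\(z^\top A_mz=1\), so \(\theta_m\) and \(\omega_m\) are smooth in \(z\) by the
implicit function theorem. Moreover,
\begin{equation}\label{eq:derivatives}
\nabla\theta_m=-2\omega_mA_mz,
\qquad
\partial_{\theta_m}u=-\tfrac12(A_mz)^\top\nabla u
\quad\text{for symmetric }u,
\end{equation}
where the second formula follows from~\eqref{eq:inverse}. At a generic point the
resolvent identity gives
\((\theta_m-\theta_l)\,z^\top A_mA_lz=z^\top A_mz-z^\top A_lz=0\). Hence the
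vectors \(A_lz\) form an orthogonal basis of the span of
\(z^{(1)},\dots,z^{(n)}\). In this basis \(z=\sum_l\omega_lA_lz\), that is,
\begin{equation}\label{eq:partition}
\sum_{l=0}^{n-1}\frac{\omega_l}{b_k-\theta_l}=1,\qquad k=1,\dots,n.
\end{equation}

For \(y\in\Sph\) we set \(\vartheta_m(y):=\theta_m(Dy)\), and we write
\[
y\preceq y'\quad\Longleftrightarrow\quad
\vartheta_m(y)\leq\vartheta_m(y')\quad\text{for }m=1,\dots,n-1.
\]
By~\eqref{eq:inverse}, \(y\preceq y'\) implies \(r(y)\geq r(y')\); for \(n=2\) the
two conditions are equivalent. Unit vectors \(v_n\in E_n\) have
\(\vartheta=(b_1,\dots,b_{n-1})\), and unit vectors \(v_1\in E_1\) have
\(\vartheta=(b_2,\dots,b_n)\). Thus
\begin{equation}\label{eq:extremes}
v_n\preceq y\preceq v_1\qquad\text{for every }y\in\Sph.
\end{equation}

\paragraph{Decomposition by the exit time.}
Let \(g(t,z):=(4\pi t)^{-d/2}e^{-\norm z^2/4t}\), let \(p(t,z)\) be the Dirichlet
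heat kernel of \(\Delta\) in \(\Omega\) with pole at the origin, and set
\(f:=p/g\). The function \(f\) is smooth on \((0,\infty)\times\overline\Omega\),
symmetric, positive in \(\Omega\), and zero on \(\partial\Omega\). In terms of a
standard Brownian bridge \(\mathsf B\) in \(\bbR^d\),
\begin{equation}\label{eq:bridge}
f(t,z)=\bbP\bigl(sz+\sqrt{2t}\,\mathsf B_s\in\Omega\text{ for all }s\in[0,1]\bigr).
\end{equation}
Since \(\Omega\) is convex, \(f\) is nonincreasing in \(t\). With
\(\cL:=\Delta-t^{-1}z^\top\nabla\), we have
\begin{equation}\label{eq:conjugation}
(\partial_t-\Delta)(gu)=g\,(\partial_t-\cL)u\quad\text{for smooth }u,
\qquad\text{and hence}\quad\partial_tf=\cL f.
\end{equation}

We call a function on \((0,\infty)\times\overline\Omega\) \emph{flat} if its
extension by zero to \(t\leq0\) is smooth on \(\bbR\times\overline\Omega\).
Equivalently, it is smooth, and it and all its derivatives are \(O(t^N)\) as
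\(t\downarrow0\), for every \(N\) and uniformly in \(z\). The difference
\(h:=g-p\) solves the heat equation with zero initial data, and its boundary data
extend smoothly by zero to \(t\leq0\). By parabolic boundary regularity
\citep[Chapters~IV and~V]{lieberman1996}, \(h\) is flat. Since \(f=1-h/g\), the
function \(gXf\) is flat whenever \(X\) is a differential operator with \(X1=0\)
and with coefficients polynomial in \(z\) and \(1/t\).

We use the weak maximum principle in the following form. Let \(O\subset\Omega\) be
open, and let \(u\) be continuous on \((0,T]\times\overline O\) and smooth on
\((0,T]\times O\). If \(V\) is bounded below and
\begin{equation}\label{eq:mp}
(\partial_t-\Delta+V)u\geq0\ \text{ in }O,\qquad
u\geq0\ \text{ on }\partial O,\qquad
\liminf_{t\downarrow0}\inf_Ou(t,\cdot)\geq0,
\end{equation}
then \(u\geq0\). No regularity of \(\partial O\) and no upper bound on \(V\) are
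needed.

For \(\nu\geq0\) and \(\beta,r>0\), let \(\sT_{\nu,\beta,r}\) be the probability
measure on \((0,\infty)\) proportional to \(t^{-\nu-1}e^{-\beta^2t-r^2/4t}\dd t\).
The normalizing integral equals \(2(2\beta/r)^\nu K_\nu(\beta r)\), so
\begin{equation}\label{eq:moments}
\int\frac1{4t}\dd\sT_{\nu,\beta,r}
=\frac\beta{2r}\,\frac{K_{\nu+1}(\beta r)}{K_\nu(\beta r)},
\qquad
\int t\dd\sT_{\nu,\beta,r}
=\frac r{2\beta}\,\frac{K_{\nu-1}(\beta r)}{K_\nu(\beta r)}.
\end{equation}
We also recall Chebyshev's association inequality: if a probability measure
\(\sT'\) has a nonincreasing density with respect to a probability measure
\(\sT\), then \(\int\varphi\dd\sT'\geq\int\varphi\dd\sT\) for every nonincreasing
\(\varphi\geq0\).

\begin{proposition}[Time decomposition]\label{prop:time}
For \(y\in\Sph\), set
\[
q(t,y):=-t\,(D^{-1}y)^\top\nabla f(t,Dy)=2t\,\partial_{\theta_0}f(t,Dy).
\]
Then \(0\leq q\leq1\), the function \(q\) is nonincreasing in \(t\), and for every
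\(\beta>0\),
\begin{equation}\label{eq:time}
w_D(y)=\det D\int_0^\infty\frac{e^{-t}}t\,g(t,Dy)\,q(t,y)\dd t,
\qquad
\kappa_{\beta D}(y)=\int q(\cdot,y)\dd\sT_{d/2,\beta,r(y)},
\end{equation}
where \(q\) and \(r\) refer to the matrix \(D\). In particular,
\(\kappa_D\leq1\), and \(\kappa_{\beta D}(y)\) is nondecreasing in \(\beta\).
\end{proposition}

\begin{proof}
Put \(z_\varepsilon:=Dy-\varepsilon D^{-1}y\), so that
\(q(t,y)=t\lim_{\varepsilon\downarrow0}f(t,z_\varepsilon)/\varepsilon\geq0\). The
points \(0\) and \(z_\varepsilon\) have distances \(1/\norm{D^{-1}y}\) and
\(\varepsilon\norm{D^{-1}y}\) from the tangent plane to \(\Omega\) at \(Dy\). By
the reflection principle, the bridge in~\eqref{eq:bridge} avoids this plane with
probability \(1-e^{-\varepsilon/t}\). This bounds \(f(t,z_\varepsilon)\) from
above, so \(q\leq1\).

For the monotonicity we use time inversion. Write \(\mathsf B_s=sW_{(1-s)/s}\)
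with a standard Brownian motion \(W\), substitute \(u=(1-s)/(ts)\)
in~\eqref{eq:bridge}, and use Brownian scaling. This gives
\[
f(t,z_{t\varepsilon})
=\bbP\Bigl(\sqrt2\,W_u-\varepsilon D^{-1}y\in u\Omega+t^{-1}(\Omega-Dy)
\ \text{ for all }u\geq0\Bigr),
\]
where we used \((u+t^{-1})\Omega=u\Omega+t^{-1}\Omega\). The open convex set
\(\Omega-Dy\) has the origin in its closure, so \(t^{-1}(\Omega-Dy)\) decreases
with \(t\). Hence
\(q(t,y)=\lim_{\varepsilon\downarrow0}f(t,z_{t\varepsilon})/\varepsilon\) is
nonincreasing in \(t\).

We have \(G=\int_0^\infty e^{-t}p\dd t\), and \(\nabla p=g\nabla f\) on
\(\partial\Omega\). Near \(\partial\Omega\), every derivative of \(p\) is bounded
uniformly in \(t>0\), by flatness of \(h\) for small \(t\) and by the
eigenfunction expansion for large \(t\). We may therefore differentiate under the
integral, and Proposition~\ref{prop:known} gives the first formula
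in~\eqref{eq:time}. By~\eqref{eq:bridge}, replacing \(D\) by \(\beta D\) replaces
\(q(t,y)\) by \(q(t/\beta^2,y)\). Together with~\eqref{eq:psi}, this gives the
second formula. Monotonicity in \(\beta\) follows from Chebyshev's association
inequality.
\end{proof}

A comparison with a rectangular box gives two further properties of \(f\).

\begin{proposition}[Decay in space and time]\label{prop:decay}
We have \(z_i\partial_{z_i}f\leq0\) for \(i=1,\dots,d\). Moreover,
\(t^{-d/2}e^{t\Tr D^{-2}}f(t,z)\) is nonincreasing in \(t\) for every
\(z\in\Omega\).
\end{proposition}

\begin{proof}
Let \(p_L(t,x)\) be the Dirichlet heat kernel of \((-L,L)\) with pole at \(0\),
and let \(p_\infty\) be the Gaussian kernel on the line. Fix \(a\in(1,\infty]\)
and set
\[
P(t,z):=\prod_ip_{a\ell_i}(t,z_i),\qquad v:=p/P,\qquad
\alpha_i(t,z_i):=2\,\partial_{z_i}\log P.
\]
The method of images gives
\(p_L/p_\infty=\sum_{j\in\mathbb Z}(-1)^je^{-jL(jL-x)/t}\). Since \(a>1\), the
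function \(P/g-1\) is flat. It follows that \(\alpha_i+z_i/t\), \(P-p\),
\(P\partial_{z_i}v\) and \(P\partial_tv\) are flat. Differentiating the equation
\(\partial_tv=\Delta v+\sum_i\alpha_i\partial_{z_i}v\), we obtain
\begin{equation}\label{eq:box}
(\partial_t-\Delta-\partial_{z_i}\alpha_i)(P\partial_{z_i}v)=0,
\qquad
(\partial_t-\Delta)(P\partial_tv)=\sum_i(\partial_t\alpha_i)\,P\partial_{z_i}v.
\end{equation}
The coefficient \(-\partial_{z_i}\alpha_i\) differs from \(1/t\) by a flat
function, so it is bounded below on bounded time intervals. On \(\{z_i=0\}\) we
have \(\partial_{z_i}v=0\) by evenness. On \(\partial\Omega\cap\{z_i>0\}\) we have
\(\partial_{z_i}v\leq0\), because \(\nabla v\) is a nonpositive multiple of the
outer normal. The maximum principle in \(\Omega\cap\{z_i>0\}\) and evenness give
\(z_i\partial_{z_i}v\leq0\). For \(a=\infty\) this is the first claim.

Now let \(a<\infty\). With \(\chi:=e^{-2\pi^2t/L^2}\), the eigenfunction expansion
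and Jacobi's product formula \citep[equation~20.5.2]{nist2010} give
\begin{equation}\label{eq:product}
p_L(t,x)=\frac{e^{-\pi^2t/4L^2}}L\cos\frac{\pi x}{2L}\,
\prod_{j\geq1}(1-\chi^j)\bigl|1+\chi^je^{\mathrm i\pi x/L}\bigr|^2.
\end{equation}
Consequently,
\[
\partial_x\log p_L=-\frac\pi{2L}\tan\frac{\pi x}{2L}
-\frac{2\pi}L\sum_{j\geq1}\frac{\sin(\pi x/L)}{\chi^{-j}+\chi^j+2\cos(\pi x/L)},
\]
which increases with \(t\) when \(0<x<L\). Thus \(z_i\partial_t\alpha_i\geq0\),
and the source in the second equation of~\eqref{eq:box} is nonpositive. Since
\(\partial_tv=0\) on \(\partial\Omega\), the maximum principle gives
\(\partial_tv\leq0\).

Next we check that
\begin{equation}\label{eq:interval}
\partial_t\log(p_L/p_\infty)\leq\frac1{2t}-\frac1{L^2}.
\end{equation}
For \(t\leq L^2/2\) the right-hand side is nonnegative, while the left-hand side
is nonpositive by the one-dimensional version of~\eqref{eq:bridge}. For
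\(t\geq L^2/2\) we have \(\chi\leq e^{-\pi^2}<10^{-4}\), and~\eqref{eq:product}
gives
\[
\partial_t\log p_L\leq-\frac{\pi^2}{4L^2}
+\frac{6\pi^2}{L^2}\sum_{j\geq1}\frac{j\chi^j}{1-\chi^j}\leq-\frac1{L^2}.
\]
Since \(-\partial_t\log p_\infty\leq1/(2t)\), this proves~\eqref{eq:interval}.
From \(f=vP/g\) we conclude that
\(\partial_t\log f\leq d/(2t)-a^{-2}\Tr D^{-2}\). It remains to let
\(a\downarrow1\).
\end{proof}

The factor \(t\) in the definition of \(q\) has to be accounted for when this
estimate is passed to the boundary. Proposition~\ref{prop:decay} shows that
\(t^{-d/2-1}e^{t\Tr D^{-2}}q\) is nonincreasing in \(t\). So is \(q\), and hence
so is their weighted geometric mean with weights \((d+1)/(d+2)\) and \(1/(d+2)\).
Setting
\[
m_D:=\Bigl(1+\frac{d+1}{d+2}\,(\gamma_D^2-1)\Bigr)^{1/2}
=\Bigl(1+\frac{d+1}{d+2}\,\Tr D^{-2}\Bigr)^{1/2},
\]
we obtain that
\begin{equation}\label{eq:qdecay}
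t\longmapsto t^{-(d+1)/2}\,e^{(m_D^2-1)t}\,q(t,y)\quad\text{is nonincreasing}.
\end{equation}
We have \(m_D^2\geq1+\frac34\lambda_1^{-2}\), so the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:mD}
m_D\geq\sqrt{3/7}\,\bigl(1+1/\lambda_1\bigr).
\end{equation}

\section{Shape of the minimizer}\label{sec:shape}

This section contains the main results. We prove that \(f\) is monotone in the
ellipsoidal coordinates at each fixed time, and then integrate over the exit time.

\subsection{A monotonicity property of the heat kernel}\label{sec:heat}

We begin with the idea of the proof. For \(m\geq1\) the vector field
\(\partial_{\theta_m}\) is tangent to \(\partial\Omega\), so
\(\partial_{\theta_m}f\) vanishes there. It does not commute with \(\cL\), and the
commutator contains second derivatives of \(f\). These can be expressed through
\(n\) second-order operators \(\cJ_k\) that do commute with \(\cL\). A first
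application of the maximum principle shows that \(\cJ_kf\leq0\) for every \(k\).
This gives the sign needed for a second application, to \(\partial_{\theta_m}f\).

\begin{theorem}[Monotonicity of the survival probability]\label{thm:heat}
For every \(t>0\) and \(m=1,\dots,n-1\),
\[
\partial_{\theta_m}f(t,\cdot)\geq0\qquad\text{on }\cQ.
\]
Consequently, \(q(t,y)\leq q(t,y')\) whenever \(y\preceq y'\).
\end{theorem}

\begin{proof}
Let \(R_{ij}:=z_i\partial_{z_j}-z_j\partial_{z_i}\), and define for
\(k=1,\dots,n\)
\[
\cJ_k:=\sum_{i:\,\ell_i=\lambda_k}\Bigl(\partial_{z_i}^2-\frac{z_i}t\partial_{z_i}
+\sum_{j:\,\ell_j\neq\lambda_k}\frac{R_{ij}^2}{\ell_i^2-\ell_j^2}\Bigr),
\qquad F_k:=\cJ_kf.
\]
The rotational terms cancel in pairs, so \(\sum_k\cJ_k=\cL\). At fixed \(t\), the
operators \(\partial_{z_i}^2-t^{-1}z_i\partial_{z_i}\) and \(R_{ij}\) all commute
with \(\cL\). Hence so does \(\cJ_k\).

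\emph{Step 1: separation of variables.} We claim that for every smooth symmetric
\(u\), at generic points,
\begin{equation}\label{eq:separation}
\sum_{k=1}^n\frac{\cJ_ku}{b_k-\theta_l}=\cD_lu,
\qquad
\cD_l:=4\,\partial_{\theta_l}^2
+\Bigl(\frac2t-\sum_{k=1}^n\frac{2d_k}{b_k-\theta_l}\Bigr)\partial_{\theta_l},
\qquad l=0,\dots,n-1.
\end{equation}
Fix the point, and let \(a_1,\dots,a_d\) be the diagonal entries of \(A:=A_l\)
there. If \(\ell_i\neq\ell_j\), then \((a_i-a_j)/(\ell_i^2-\ell_j^2)=-a_ia_j\). If
\(\ell_i=\ell_j\), then \(R_{ij}u=0\). The left-hand side
of~\eqref{eq:separation} therefore equals
\[
\Tr(A\nabla^2u)-t^{-1}(Az)^\top\nabla u-\sum_{i<j}a_ia_jR_{ij}^2u.
\]
Expanding the squares gives
\[
\sum_{i<j}a_ia_jR_{ij}^2u
=(z^\top Az)\Tr(A\nabla^2u)-(Az)^\top\nabla^2u\,(Az)
-(\Tr A)(Az)^\top\nabla u+(A^2z)^\top\nabla u.
\]
Since \(z^\top Az=1\), we are left with
\[
(Az)^\top\nabla^2u\,(Az)-(A^2z)^\top\nabla u+(\Tr A-t^{-1})(Az)^\top\nabla u.
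\]
Along the \(\theta_l\)-coordinate curve, \(z^{(k)}\) is proportional to
\(|b_k-\theta_l|^{1/2}\). The curve has velocity \(-\frac12Az\) and acceleration
\(-\frac14A^2z\). The first two terms above thus equal \(4\partial_{\theta_l}^2u\),
and the last equals \((2/t-2\Tr A)\partial_{\theta_l}u\). This
proves~\eqref{eq:separation}. Multiplying by \(\omega_l\), summing, and
using~\eqref{eq:partition}, we also obtain
\begin{equation}\label{eq:L}
\cL u=\sum_{l=0}^{n-1}\omega_l\,\cD_lu.
\end{equation}

\emph{Step 2: \(F_k\leq0\) for every \(k\).} Consider a generic point of
\(\partial\Omega\). Since \(f=0\) on \(\{\theta_0=0\}\), we have \(\cD_lf=0\)
there for \(l\geq1\), and \(\cL f=\partial_tf=0\). By~\eqref{eq:L}, also
\(\cD_0f=0\). The Cauchy matrix \(\bigl(1/(b_k-\theta_l)\bigr)_{l,k}\) is
invertible, so~\eqref{eq:separation} gives \(F_k=0\) for all \(k\). By continuity,
\(F_k=0\) on all of \(\partial\Omega\). In the interior, \(\cJ_k\) commutes with
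\(\cL\) and depends on \(t\) only through its drift. Hence
\[
(\partial_t-\cL)F_k=\frac1{t^2}\sum_{i:\,\ell_i=\lambda_k}z_i\partial_{z_i}f\leq0
\]
by Proposition~\ref{prop:decay}. The function \(gF_k\) is flat.
By~\eqref{eq:conjugation}, the maximum principle applies to \(-gF_k\) and gives
\(F_k\leq0\).

\emph{Step 3: an equation for \(\phi:=\partial_{\theta_m}f\).} Fix
\(m\in\{1,\dots,n-1\}\) and put
\[
O:=\{z\in\Omega:b_m<\theta_m(z)<b_{m+1}\}.
\]
The function \(\phi\) is continuous on \((0,\infty)\times\overline\Omega\), since
\(f\) is smooth on \((0,\infty)\times\cQ\). It is smooth in
\((0,\infty)\times O\) by~\eqref{eq:derivatives}. At generic points we
differentiate \(\partial_tf=\sum_l\omega_l\cD_lf\) with respect to \(\theta_m\)
and obtain
\[
\partial_t\phi=\cL\phi-\omega_m\sum_k\frac{2d_k}{(b_k-\theta_m)^2}\,\phi
+\sum_l(\partial_{\theta_m}\omega_l)\,\cD_lf.
\]
By~\eqref{eq:separation} and the \(\theta_m\)-derivative of~\eqref{eq:partition},
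\[
\sum_l(\partial_{\theta_m}\omega_l)\,\cD_lf
=\sum_kF_k\sum_l\frac{\partial_{\theta_m}\omega_l}{b_k-\theta_l}
=-\omega_m\sum_k\frac{F_k}{(b_k-\theta_m)^2}.
\]
Together with Step~2, this yields
\begin{equation}\label{eq:key}
(\partial_t-\cL+V)\phi=-\omega_m\sum_k\frac{F_k}{(b_k-\theta_m)^2}\geq0,
\qquad
V:=\omega_m\sum_k\frac{2d_k}{(b_k-\theta_m)^2}\geq0.
\end{equation}
All terms are continuous in \(O\), so~\eqref{eq:key} holds throughout \(O\).

\emph{Step 4: boundary and initial values.} Let \(z\in\partial O\). If
\(z\in\partial\Omega\), then \(\phi(t,z)=0\). Otherwise \(\theta_m(z)=b_k\) with
\(k\in\{m,m+1\}\). Take \(u=f\) and \(l=m\) in~\eqref{eq:separation}, multiply by
\(b_k-\theta_m\), and approach \(z\) through generic points. Since
\(\partial_{\theta_m}^2f(t,\cdot)\) is bounded on \(\cQ\), the limit is
\[
2d_k\,\phi(t,z)=-F_k(t,z)\geq0.
\]
Finally, \(\partial_{\theta_m}\log g=1/(4t)\) by~\eqref{eq:inverse}, so
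\(g\phi=h/(4t)-\partial_{\theta_m}h\). The function \(h\) is smooth on
\(\bbR\times\cQ\) and vanishes for \(t\leq0\). Hence \(g\phi\to0\) uniformly as
\(t\downarrow0\).

Thus \(g\phi\) satisfies~\eqref{eq:mp} in \(O\), and \(\phi\geq0\) there. By
continuity, \(\phi\geq0\) on \(\cQ\). The statement about \(q\) follows because
\(q=2t\lim_{\theta_0\downarrow0}f/\theta_0\), with the other coordinates fixed.
\end{proof}

\subsection{Monotonicity and critical points of the density}

We now transfer Theorem~\ref{thm:heat} to the minimizer. The Gaussian factor that
was divided out of the heat kernel makes the resulting inequalities quantitative.

\begin{theorem}[Monotonicity of the density]\label{thm:shape}
If \(y\preceq y'\), then \(\kappa_D(y)\leq\kappa_D(y')\). More precisely,
\begin{equation}\label{eq:ratio}
\frac{\rho_D(y')}{\rho_D(y)}\geq
\max\Bigl\{\frac{\Psi(r(y'))}{\Psi(r(y))},\ e^{m_D(r(y)-r(y'))}\Bigr\}.
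\end{equation}
Moreover, with \(\Lambda(r):=\max\{K_{d/2+1}(r)/K_{d/2}(r),\,m_D\}\),
\begin{equation}\label{eq:gradient}
\inner{\nabla_{\Sph}\log\rho_D}{\nabla_{\Sph}r}
\leq-\Lambda(r)\norm{\nabla_{\Sph}r}^2\qquad\text{on }\Sph.
\end{equation}
\end{theorem}

\begin{proof}
There is nothing to prove for \(n=1\). Let \(n\geq2\), let \(y\) be generic, and
write \(r=r(y)\). Let \(\sT^y\) be the probability measure proportional to
\[
t^{-d/2-1}e^{-t-r^2/4t}\,q(t,y)\dd t,
\]
which is the law of the exit time of a surviving path that exits at \(Dy\). As in
the proof of Proposition~\ref{prop:time}, we may differentiate~\eqref{eq:time}
under the integral. Using \(\partial_{\theta_m}\log g=1/(4t)\) and
Theorem~\ref{thm:heat}, we find
\[
\partial_{\vartheta_m}\log w_D(y)\geq\int\frac1{4t}\dd\sT^y.
\]
By Proposition~\ref{prop:time}, \(\sT^y\) has a nonincreasing density with respect
to \(\sT_{d/2,1,r}\). By~\eqref{eq:qdecay}, it also has a nonincreasing density
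with respect to the probability measure proportional to
\(t^{-1/2}e^{-m_D^2t-r^2/4t}\dd t\). Formula~\eqref{eq:moments} remains valid for
the latter, with \(\nu=-1/2\) and \(\beta=m_D\), and \(K_{-1/2}=K_{1/2}\).
Chebyshev's association inequality therefore gives
\begin{equation}\label{eq:partial}
\partial_{\vartheta_m}\log w_D\geq\frac{\Lambda(r)}{2r}
=-\Lambda(r)\,\partial_{\vartheta_m}r,\qquad m=1,\dots,n-1.
\end{equation}
Hence \(w_D/\Psi(r)\) and \(e^{m_Dr}w_D\) are nondecreasing in each
\(\vartheta_m\) on the open box \(\prod_m(b_m,b_{m+1})\), and by continuity on its
closure. This proves~\eqref{eq:ratio}.

At a generic point \(z=Dy\), the relation \(z^\top A_mz=1\) reads
\(y^\top A_my=0\) for \(m\geq1\). By~\eqref{eq:derivatives},
\(\nabla_{\Sph}\vartheta_m=-2\omega_m\vartheta_mA_my\), and these vectors are
mutually orthogonal by the resolvent identity. Since
\(\nabla_{\Sph}r=-\frac1{2r}\sum_m\nabla_{\Sph}\vartheta_m\), we obtain
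from~\eqref{eq:partial}
\[
\inner{\nabla_{\Sph}\log w_D}{\nabla_{\Sph}r}
=-\frac1{2r}\sum_m(\partial_{\vartheta_m}\log w_D)\norm{\nabla_{\Sph}\vartheta_m}^2
\leq-\Lambda(r)\norm{\nabla_{\Sph}r}^2.
\]
Generic points are dense, so~\eqref{eq:gradient} holds everywhere.
\end{proof}

\paragraph{Resolution of the conjecture.}
The conjecture of \citet{kachaiev2026} is contained in the last sentence of the
following corollary.

\begin{corollary}[Critical points]\label{cor:conjecture}
The critical points of \(\rho_D\) are exactly the unit eigenvectors of \(D\). At a
unit vector of \(E_k\), the Hessian of \(\rho_D\) is positive definite on
\(\bigoplus_{j<k}E_j\), negative definite on \(\bigoplus_{j>k}E_j\), and has the
tangent space of \(E_k\cap\Sph\) as its kernel. In particular, \(\rho_D\) and
\(w_D\) attain their minimum exactly on \(E_n\cap\Sph\), attain their maximum
exactly on \(E_1\cap\Sph\), and have no other local extrema.
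\end{corollary}

\begin{proof}
By~\eqref{eq:gradient}, a critical point of \(\rho_D\) is a critical point of
\(r\), hence an eigenvector. Conversely, let \(v\in E_k\) be a unit vector. The
density is invariant under independent orthogonal transformations of the summands
of the tangent space \((E_k\cap v^\perp)\oplus\bigoplus_{j\neq k}E_j\). Thus \(v\)
is critical, and the Hessian of \(\log\rho_D\) at \(v\) is block diagonal, with a
scalar block \(H_j\) on each \(E_j\), \(j\neq k\). The remaining block is zero
because \(\rho_D\) is constant on \(E_k\cap\Sph\).

The Hessian of \(r\) at \(v\) has the same form, with blocks
\(s_j:=(b_j-b_k)/\lambda_k\). Evaluate~\eqref{eq:gradient} at
\(v\cos\varepsilon+u\sin\varepsilon\) for a unit vector \(u\in E_j\), divide by
\(\varepsilon^2\), and let \(\varepsilon\to0\). This gives
\(H_js_j\leq-m_Ds_j^2<0\), which determines the sign of \(H_j\). Hence a local
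minimum must lie in \(E_n\), and a local maximum in \(E_1\). Both extrema are
attained, and \(\rho_D\) is constant on each \(E_k\cap\Sph\).
\end{proof}

\section{Size of the density}\label{sec:size}

We complement the monotonicity theorem by lower bounds. We first give estimates
that hold for all matrices, and then determine the exact behavior along the rays
\(\beta D\) as \(\beta\to\infty\). Throughout this section
\(\lambda:=\lambda_{\min}\).

\subsection{Bounds uniform in the interaction matrix}

Set \(\Phi(s):=\int_{\Sph}e^{sx_1}\sigma(\dd x)=\Gamma(d/2)(2/s)^{d/2-1}I_{d/2-1}(s)\).
If \(\Delta u=u\) near the closed ball with center \(z\) and radius \(s\), then
the expansion of \(u\) in spherical harmonics gives
\begin{equation}\label{eq:mean}
\int_{\Sph}u(z+sx)\,\sigma(\dd x)=\Phi(s)\,u(z),
\qquad
\int_{\Sph}x\,u(z+sx)\,\sigma(\dd x)=\Phi'(s)\,\nabla u(z).
\end{equation}
The next estimate is a Harnack chain argument along a family of inscribed balls.

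\begin{proposition}[Lower bound]\label{prop:lower}
For \(y\in\Sph\), let \(c:=Dy-\lambda^2D^{-1}y\). Then
\begin{equation}\label{eq:lower}
w_D(y)\geq\frac{\det D}{|\Sph|\,\lambda^d\,\Phi(\lambda)}
\exp\Bigl(-\Bigl(1+\frac{\pi d}{2\lambda}\Bigr)\norm c\Bigr).
\end{equation}
Moreover, \(\norm c\leq\sqrt{r(y)^2-\lambda^2}\) and
\(\norm c\leq2(\lambda_{\max}-\lambda)\).
\end{proposition}

\begin{proof}
Put \(C:=(D^2-\lambda^2I)^{1/2}\) and \(\xi:=CD^{-1}y\). Then \(c=C\xi\) and
\(\norm\xi^2=1-\lambda^2\norm{D^{-1}y}^2<1\). For \(s\in[0,1]\), let
\(\delta_s:=\lambda(1-s^2\norm\xi^2)^{1/2}\). For every unit vector \(e\), the
Cauchy--Schwarz inequality gives
\[
s\,c^\top e+\delta_s\leq\bigl(\norm{Ce}^2+\lambda^2\bigr)^{1/2}=\norm{De}.
\]
The right-hand side is the support function of \(\Omega\). Hence \(\Omega\)
contains the open ball with center \(sc\) and radius \(\delta_s\). For \(s=1\)
this ball touches \(\partial\Omega\) at \(Dy\), because
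\(\delta_1=\lambda^2\norm{D^{-1}y}=\norm{Dy-c}\).

Let \(u(z)\) be the Poisson kernel of \(1-\Delta\) in \(\Omega\) at the boundary
point \(Dy\). It is a positive solution of \(\Delta u=u\) in \(\Omega\), and
\[
w_D(y)=\det D\,\norm{D^{-1}y}\,u(0)=\det D\,\lambda^{-2}\delta_1\,u(0).
\]
The Green function of the touching ball with pole \(c\) is at most that of
\(\Omega\), and both vanish at \(Dy\). Comparing normal derivatives and using the
first formula in~\eqref{eq:mean}, we get
\[
u(c)\geq\frac1{|\Sph|\,\delta_1^{d-1}\,\Phi(\delta_1)}.
\]
Since \(u>0\), the two formulas in~\eqref{eq:mean} also give
\[
\norm{\nabla\log u(sc)}\leq\frac{\Phi(\delta_s)}{\Phi'(\delta_s)}
=\frac d{\delta_s}+\frac{I_{d/2+1}(\delta_s)}{I_{d/2}(\delta_s)}
\leq1+\frac d{\lambda\sqrt{1-s^2}}.
\]
Integrating over \(s\in[0,1]\) yields
\(u(0)\geq u(c)\exp(-(1+\pi d/(2\lambda))\norm c)\). As \(\delta_1\leq\lambda\)
and \(d\geq2\), we have
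\(\delta_1^{d-2}\Phi(\delta_1)\leq\lambda^{d-2}\Phi(\lambda)\),
and~\eqref{eq:lower} follows.

Finally,
\(\norm c^2=r(y)^2-2\lambda^2+\lambda^4\norm{D^{-1}y}^2\leq r(y)^2-\lambda^2\),
and the operator norm of \(D-\lambda^2D^{-1}\) is
\((\lambda_{\max}^2-\lambda^2)/\lambda_{\max}\leq2(\lambda_{\max}-\lambda)\).
\end{proof}

\begin{theorem}[Two-sided bounds]\label{thm:bounds}
Let \(y\in\Sph\), \(r=r(y)\), and \(\Theta(y):=(r-\lambda)(1+1/\lambda)\), so that
\(\max\Theta=\Theta_D\). Then
\begin{gather}
\frac12\Bigl(\frac r\lambda\Bigr)^d
\exp\Bigl(-\frac{\pi d}2\sqrt{r^2/\lambda^2-1}\Bigr)\leq\kappa_D(y)\leq1,
\label{eq:b1}\\
\sqrt{\frac37}\;\Theta(y)\leq\log\frac{\max\rho_D}{\rho_D(y)}
\leq\frac{\pi d}2\bigl(\Theta(y)+1\bigr)+\log2,
\label{eq:b2}\\
\frac{\Theta_D}{3d}\leq\log\frac1{c_D}\leq\pi d\,\Theta_D.
\label{eq:b3}
\end{gather}
\end{theorem}

\begin{proof}
The upper bound in~\eqref{eq:b1} is part of Proposition~\ref{prop:time}. By the
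same proposition, \(\kappa_D\geq\kappa_{\beta D}\) for \(\beta\leq1\).
Applying~\eqref{eq:lower} to \(\beta D\), we get
\[
\kappa_D(y)\geq
\frac{\exp\bigl(-(\beta+\frac{\pi d}{2\lambda})\sqrt{r^2-\lambda^2}\bigr)}
{|\Sph|\,\lambda^d\,\Phi(\beta\lambda)\,\beta^d\,\Psi(\beta r)}.
\]
As \(s\downarrow0\) we have \(\Phi(s)\to1\) and \(s^d\Psi(s)\to2/|\Sph|\). Letting
\(\beta\downarrow0\) proves~\eqref{eq:b1}.

The lower bound in~\eqref{eq:b2} follows from~\eqref{eq:extremes},
\eqref{eq:ratio} and~\eqref{eq:mD}. For the upper bound,
Corollary~\ref{cor:conjecture} and \(\kappa_D\leq1\) give
\(\max w_D\leq\det D\,\Psi(\lambda)\). The function \(e^ss^d\Psi(s)\) is
nondecreasing, since \((s^\nu K_\nu)'=-s^\nu K_{\nu-1}\geq-s^\nu K_\nu\) for
\(\nu=d/2\). Hence~\eqref{eq:b1} gives
\[
\log\frac{\max\rho_D}{\rho_D(y)}\leq\log2+(r-\lambda)+\frac{\pi d}2\,\frac r\lambda
\leq\log2+\frac{\pi d}2\bigl(\Theta(y)+1\bigr).
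\]

Since \(\Omega\) contains the centered ball of radius \(\lambda\), we have
\(M_D=\bbE[e^{-\tau_D}]\leq1/\Phi(\lambda)\). Proposition~\ref{prop:lower} then
gives
\[
c_D\geq\frac{\det D}{\lambda^d}
\exp\Bigl(-\Bigl(2+\frac{\pi d}\lambda\Bigr)(\lambda_{\max}-\lambda)\Bigr)
\geq e^{-\pi d\,\Theta_D}.
\]
In the other direction, \eqref{eq:extremes} and~\eqref{eq:ratio} give
\(\rho_D\geq c_D\,e^{m_D(\lambda_{\max}-r)}\). Integrating against \(\sigma\) and
using Jensen's inequality, we obtain
\[
\log\frac1{c_D}\geq m_D\Bigl(\lambda_{\max}-\int r\dd\sigma\Bigr).
\]
Put \(\eta:=1-\lambda/\lambda_{\max}\in[0,1)\) and \(x:=\eta(2-\eta)\). If
\(v\in E_1\) is a unit vector, then
\(r(y)\leq\lambda_{\max}(1-x\,(v^\top y)^2)^{1/2}\). We use
\(1-\sqrt{1-s}\geq s/2+s^2/8\) and the moments \(\int(v^\top y)^2\dd\sigma=1/d\)
and \(\int(v^\top y)^4\dd\sigma=3/(d(d+2))\). Since \(x\geq\eta\) and
\(x\geq\eta(2-\eta)\), this gives
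\[
\lambda_{\max}-\int r\dd\sigma
\geq\frac{\lambda_{\max}-\lambda}{2d}\,(2-\eta)\Bigl(1+\frac{3\eta}{4(d+2)}\Bigr)
\geq\frac{\lambda_{\max}-\lambda}{2d}\Bigl(1+\frac3{4(d+2)}\Bigr),
\]
where the last step uses that the middle expression is concave in \(\eta\), apart
from its first factor, and is smaller at \(\eta=1\) than at \(\eta=0\). By the
Cauchy--Schwarz inequality, \(m_D\geq(\frac{d+1}{2d+3})^{1/2}(1+1/\lambda)\). For
\(d\geq3\) the first factor here is at least \(2/3\), and for \(d=2\) we have
\(\frac{19}{16}\sqrt{3/7}>2/3\). In both cases \(\log(1/c_D)\geq\Theta_D/(3d)\).
\end{proof}

\begin{remark}
On \(E_1\cap\Sph\), the bounds~\eqref{eq:b1} read \(1/2\leq\kappa_D\leq1\). They
determine \(\max w_D\) within a factor of two for every matrix and every
dimension. Both constants are optimal: for \(D=\lambda I\) one has
\(\kappa_D=1/(2\lambda I_{d/2-1}(\lambda)K_{d/2}(\lambda))\), which tends to
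\(1/2\) as \(\lambda\downarrow0\) and to \(1\) as \(\lambda\to\infty\). We do not
claim that the dependence on \(d\) in~\eqref{eq:b2} and~\eqref{eq:b3} is optimal.
\end{remark}

\subsection{The low-temperature limit}

In the self-attention model, the factor \(\beta\) in \(\beta D\) is an inverse
temperature. For large \(\beta\) only paths that exit quickly survive, and the
tangent approximation applies. We verify it with a barrier that depends on
\(\theta_0\) alone.

\begin{theorem}[Low-temperature asymptotics]\label{thm:low}
There is a constant \(C_D\) such that \(1-C_D/\beta\leq\kappa_{\beta D}\leq1\) on
\(\Sph\) for all \(\beta>0\). As \(\beta\to\infty\), uniformly in \(y\in\Sph\),
\begin{equation}\label{eq:wlow}
w_{\beta D}(y)=\Bigl(\frac\beta{2\pi}\Bigr)^{\frac{d-1}2}
\frac{\det D}{\norm{Dy}^{(d+1)/2}}\,e^{-\beta\norm{Dy}}\bigl(1+O(1/\beta)\bigr).
\end{equation}
Moreover, with the convention \(|\mathbb S^0|=2\),
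\begin{equation}\label{eq:elow}
\min\cE_{\beta D}\sim\frac{e^{\beta\lambda}}{2\,|\mathbb S^{d_1-1}|}
\Bigl(\frac{2\pi}{\beta\lambda}\Bigr)^{\frac{d_1-1}2}
\prod_{k=2}^n\Bigl(1-\frac{\lambda^2}{\lambda_k^2}\Bigr)^{d_k/2}.
\end{equation}
\end{theorem}

\begin{proof}
Write \(a:=\Tr D^{-2}\) and fix \(0<T<1/(2a)\). On the shell
\(O:=\{0<\theta_0<b_1/2\}\) and for \(0<t\leq T\), define
\[
v:=1-e^{-\alpha(t)\theta_0},\qquad\alpha(t):=\frac1{2t}-a>0.
\]
Then \(\partial_tv\leq0\). In \(O\) we have \(\Tr A_0\leq2a\), so~\eqref{eq:L} and
continuity give
\[
\cL v=\omega_0\Bigl(-4\alpha+\frac2t-2\Tr A_0\Bigr)\partial_{\theta_0}v\geq0.
\]
Let \(\varepsilon\) be the maximum of \(1-f(T,\cdot)\) on \(\{\theta_0=b_1/2\}\).
Since \(f\) is nonincreasing in \(t\), we have \(f\geq(1-\varepsilon)v\) on
\((0,T]\times\partial O\). The set \(\overline O\) does not contain the origin, so
\(g\to0\) uniformly on it as \(t\downarrow0\). Thus \(g\,(f-(1-\varepsilon)v)\)
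satisfies~\eqref{eq:mp} and is nonnegative. Comparing derivatives at
\(\theta_0=0\), we obtain
\[
q(T,y)\geq(1-\varepsilon)(1-2aT).
\]
The set \(\{\theta_0\geq b_1/2\}\) is a centered solid ellipsoid at a distance
\(\delta>0\) from \(\partial\Omega\). By~\eqref{eq:bridge} and Markov's
inequality,
\(\varepsilon\leq2T\delta^{-2}\,\bbE[\sup_s\norm{\mathsf B_s}^2]\). Hence
\(q(t,y)\geq1-Ct\) for all \(t>0\), with a constant \(C\geq2a\) depending only on
\(D\). Now~\eqref{eq:time} and~\eqref{eq:moments} give
\(\kappa_{\beta D}\geq1-C\lambda_{\max}/(2\beta)\).

Formula~\eqref{eq:wlow} follows from~\eqref{eq:kappa} and
\(K_\nu(s)=\sqrt{\pi/(2s)}\,e^{-s}(1+O(1/s))\). The function \(r\) attains its
minimum on \(E_1\cap\Sph\), and near this set
\[
r(y)=\lambda+\sum_{k\geq2}\frac{\lambda_k^2-\lambda^2}{2\lambda}\,\|y^{(k)}\|^2
+O\bigl(\|y-y^{(1)}\|^4\bigr).
\]
Integrating~\eqref{eq:wlow} by Laplace's method therefore gives
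\[
M_{\beta D}\sim\Bigl(\frac\beta{2\pi}\Bigr)^{\frac{d-1}2}
\frac{\det D\;e^{-\beta\lambda}}{\lambda^{(d+1)/2}}\;|\mathbb S^{d_1-1}|
\prod_{k=2}^n\Bigl(\frac{2\pi\lambda}{\beta(\lambda_k^2-\lambda^2)}\Bigr)^{d_k/2}.
\]
Since \(\min\cE_{\beta D}=1/(2M_{\beta D})\), this is~\eqref{eq:elow}.
\end{proof}

\begin{remark}[Sharpness of the profile]
The relation \(\preceq\) is the same for all matrices \(\beta D\). By
Theorem~\ref{thm:low},
\[
\frac{\rho_{\beta D}(y')}{\rho_{\beta D}(y)}
=\frac{\Psi(\beta r(y'))}{\Psi(\beta r(y))}\bigl(1+O(1/\beta)\bigr)
\]
uniformly in \(y\) and \(y'\). Thus~\eqref{eq:ratio} is asymptotically an equality
for every \(D\) and every pair \(y\preceq y'\).
\end{remark}

\end{document}
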